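# The Possible Learning Rates for Markov Decision Processes with Noisy State Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Decision Process (MDP) with known transitions is observed through an unknown confusion matrix. Afsharrad and Lall estimate this matrix from pairs of consecutive observations, find that two candidates can remain, and ask whether a better method can separate them. We determine how fast the best method can be. For identifiable dynamics with positive transition probabilities, the minimax error after $T$ steps, over all adaptive policies and estimators, is of order $T^{-r}$. The exponents $r$ that occur are exactly $1/2$ and the rational numbers in $(0,1/6]$. With $n$ states, the worst exponent is $n^{-\Theta(n)}$. Among dynamics of polynomial description length, constant accuracy takes $\exp(n^{\Theta(n)})$ steps in the worst case. The lower bounds hold for rapidly mixing MDPs in which second-order statistics already reduce every confusion matrix to at most two candidates.

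## 1 Introduction

An agent that knows its dynamics can try to calibrate its sensor by acting and watching the readings. Afsharrad and Lall [1] formalize this as the estimation of a confusion matrix in a known MDP. Their second-order method sometimes returns two solutions. They close by asking what higher orders can achieve, in both identifiability and efficiency.

Several related results are known. Under rank and conditioning assumptions, the parameters of a partially observed MDP can be recovered at nearly the rate $T^{-1/2}$ [2]. For two-state hidden Markov models, Abraham, Gassiat and Naulet [3] find the exact cost of nearly equal emission laws, which is the inverse sixth power of their separation. For finite mixtures [4] and Gaussian hidden Markov models [5], the sharp exponents grow linearly with the number of colliding components. With unknown dynamics, finding a good policy can take exponentially many samples in the horizon [6]. Identification can require long windows [7], and symmetries of a known state process can prevent it [8]. Balanov, Bendory and Edidin [9] point out that the order of the moments needed for identification gives a lower bound on sample complexity that need not be tight.

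In this work, we classify all minimax rates of the problem in [1] for positive transition matrices. We also find the slowest rate for $n$ states, up to the constant in $n^{\Theta(n)}$. To our knowledge, both results are new. The number of steps needed for accuracy $\epsilon$ can be $(1/\epsilon)^{n^{\Theta(n)}}$, although the dynamics are known, every confusion matrix is identifiable, and moments of order $2n$ always suffice.

The slow examples use the chain $x_{i+1}=x_i^K$, a classical extremal example for the Łojasiewicz inequality (see [10, Example 1]). Implementing its $K$ links separately would cost about $K^2$ states. We implement them together with $O(K)$ states by exposing only their power sums. This step was suggested by the large algebraic degree of symmetric functions, which Strassen exploited in [11].

## 2 Problem Formulation

The MDP has $n\ge2$ states and $m$ actions. Its transition matrices $P(a)$ are known, and we assume throughout that their entries are positive. At time $t$ the agent sees $\tilde s_t$, where $\mathbb P[\tilde s_t=j\mid s_t=i]=C_{ij}$, and then chooses $a_t$. The confusion matrix $C$ is an arbitrary unknown $n\times n$ stochastic matrix. The initial law $\mu$ is the stationary distribution of $\frac1m\sum_aP(a)$. Any other initial law of full support changes the risk below by a bounded factor.

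A *method* is a policy, possibly adaptive and randomized, together with an estimator $\hat C$ based on $T$ steps. With $\|\cdot\|$ denoting the largest absolute entry, the minimax risk is
$$R_T(P)=\inf_{\text{methods}}\ \sup_C\ \mathbb E\|\hat C-C\|.$$
Constants in $\lesssim$ and $\asymp$ may depend on $P$.

We call $P$ *identifiable* if any two distinct confusion matrices give different observation laws under some fixed action sequence. A policy only multiplies trajectory probabilities by factors that do not involve $C$. Hence laws that agree for all fixed action sequences agree for all policies.

It is convenient to treat one column $c\in[0,1]^n$ of $C$ at a time. Put $D=D_1=\operatorname{diag}(c)$ and $D_0=I-D$. For a word $w=(o_1,a_1)\cdots(o_t,a_t)$ with $o_i\in\{0,1\}$, define
$$p_c(w)=\mu^\top D_{o_1}P(a_1)\cdots D_{o_t}P(a_t)\mathbf 1,\qquad \Delta(c,c')=\max_{|w|\le 2n}|p_c(w)-p_{c'}(w)|.$$
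If $c$ is column $j$, then $p_c$ is the law of the indicators of $\tilde s_t=j$. Conversely, we identify any $c$ with the confusion matrix $[\,c,\ \mathbf 1-c,\ 0,\dots,0\,]$. We use two elementary facts.

**(F1)** If a function $f$ on words has a Hankel matrix $(f(ww'))_{w,w'}$ of rank at most $d$ and vanishes on words shorter than $d$, then $f=0$ [12]. The Hankel rank of $p_c-p_{c'}$ is at most $2n$. Thus $P$ is identifiable exactly when $\Delta(c,c')>0$ for all $c\neq c'$.

**(F2)** Let each $E_i$ be a fixed linear combination of $I$ and $D$. Let each $B_i$ be a fixed linear combination of $\mathbf 1\mu^\top$ and the $P(a)$. Expanding and splitting at each $\mathbf 1\mu^\top$ shows that
$$F(c)=\mu^\top E_1B_1\cdots E_tB_t\mathbf 1$$
is a polynomial in the $p_c(w)$ with $|w|\le t$. So $|F(c)-F(c')|\lesssim\Delta(c,c')$ if $t\le 2n$. For every $t$, $\Delta(c,c')=0$ implies $F(c)=F(c')$.

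For identifiable $P$, the function
$$\Phi(\epsilon)=\min\{\Delta(c,c'):\|c-c'\|\ge\epsilon\},\qquad 0<\epsilon\le1,$$
is positive, nondecreasing and semialgebraic. Its Puiseux expansion at zero [13] gives $\Phi(\epsilon)\asymp\epsilon^{\ell}$ for a rational number $\ell=\ell(P)$. Equivalently, $\ell$ is the least exponent such that
$$\|c-c'\|^{\ell}\lesssim\Delta(c,c')\qquad\text{for all }c,c'\in[0,1]^n.\tag{1}$$
Since $p_c(w)$ is Lipschitz in $c$, we have $\ell\ge1$.

## 3 Main Results

### 3.1 The Optimal Method

We first show that $\ell(P)$ governs the statistical problem.

**Theorem 1.** *If $P$ is identifiable, then $R_T(P)\asymp T^{-1/(2\ell(P))}$ as $T\to\infty$. This rate is attained by choosing actions uniformly at random and matching the frequencies of windows of length at most $2n$.*

The proof is in Section 4.1. As in the two-state analysis of [3], the lower bound compares the relative entropy of long trajectories with a distance between short windows. The theorem reduces the study of all methods to the study of $\ell(P)$.

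### 3.2 The Possible Rates

Let $\pi^a$ be the stationary distribution of $P(a)$. The repetitive-actions method of [1] estimates the pair laws $C^\top\operatorname{diag}(\pi^a)P(a)C$. We call an identifiable $P$ a *two-candidate MDP* if the following hold.

1. Every transition probability lies in $[\frac1{2n},\frac3{2n}]$.
2. For each nonempty proper set $B$ of states, $\sum_{i\in B}\pi_i^a$ is not the same for all actions. This is the subset condition of [1, Theorem 3].
3. For every $C$, the pair laws determine $C$ up to a possible exchange of two fixed rows.

**Theorem 2.** *As $P$ ranges over identifiable MDPs, the set of values of $\ell(P)$ is exactly*
$$\{1\}\cup\big(\mathbb Q\cap[3,\infty)\big).$$
*Every rational $\ell\ge3$ is attained by a two-candidate MDP.*

The proof is in Section 4.2. No MDP has a rate strictly between $T^{-1/2}$ and $T^{-1/6}$, and every slower rational power occurs.

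### 3.3 The Slowest Rate

**Theorem 3.** *Let $K\ge2$ be an integer and $n\ge 28K+3$. There is a two-candidate MDP with $n$ states, $n+7$ actions, and transition probabilities that are multiples of $1/(16n^2)$, such that:*

*(a) $\ell(P)\ge 2K^K$.*

*(b) If $T\le 4^{K^K}$, every method has $\|\hat C-C\|\ge 1/16$ with probability at least $3/8$ for some $C$.*

*(c) Two distinct confusion matrices give the same joint law to every set of $2K$ observations, under every fixed action sequence.*

*If $n\ge56K+6$, then (a)–(c) also hold for an identifiable MDP with eleven actions.*

The proof is in Section 4.3. The next theorem shows that (a) and (b) have the right order. By (F1), so does (c).

**Theorem 4.** *Every identifiable MDP with $n$ states has $\ell(P)\le(16n)^{4n+14}$. Suppose also that the transition probabilities are rational, and that their bit lengths and $m$ are bounded by a fixed polynomial in $n$. Then $\exp(n^{O(n)})$ steps suffice for $\|\hat C-C\|<1/16$ with probability at least $3/4$, for every $C$.*

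The proof is in Section 4.4. Together, Theorems 3 and 4 give a worst-case $\ell(P)$ of $n^{\Theta(n)}$ and a worst-case sample size of $\exp(n^{\Theta(n)})$.

## 4 Proofs

### 4.1 Proof of Theorem 1

**Upper bound.** Let $\delta>0$ bound the entries of $\mu$ and of all $P(a)$ from below. Choose the actions independently and uniformly. For $|w|\le2n$, let $\hat p_j(w)$ be $m^{|w|}$ times the frequency of $w$ in the sequence $(\mathbb 1[\tilde s_t=j],a_t)$. By stationarity, it is unbiased for $p_{C_j}(w)$, where $C_j$ is column $j$.

Indicators of two windows separated by $g$ steps have covariance at most $(1-\delta)^g$. Summing the variances over $j$ and $w$, we find that $\xi=\max_{j,w}|\hat p_j(w)-p_{C_j}(w)|$ satisfies
$$\mathbb E\,\xi^2\le \frac{(2m)^{O(n)}}{\delta T}\qquad(T\ge4n).\tag{2}$$
Let $\hat C$ minimize $\max_{j,w}|\hat p_j(w)-p_{\hat C_j}(w)|$ over stochastic matrices. Then $\Delta(\hat C_j,C_j)\le2\xi$ for every $j$. Now (1), (2) and Jensen's inequality give the upper bound.

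**Lower bound.** We need to control long words by short ones. The triangularization in the next proof is borrowed from Bochi [14].

**Lemma 1.** *Fix positive stochastic matrices $P(a)$, any positive initial law $\mu$, and $\gamma>1$. There is a constant $\kappa$ with the following property. If $c,c'\in[\frac14,\frac34]^n$ and $\gamma^{-1}D_o\le D'_o\le\gamma D_o$ for $o=0,1$, then for every word $w$,*
$$|p_{c'}(w)-p_c(w)|\le\kappa\,\gamma^{2|w|}\,p_c(w)\,\Delta(c,c').$$

*Proof.* Put $f=p_{c'}-p_c$ and $\omega(w)=\gamma^{2|w|}p_c(w)$, and take $\delta$ as above. The conditional state law after any word lies between $\delta\mu$ and $\mu/\delta$. Therefore
$$\delta\,\omega(w)\omega(w')\le\omega(ww')\le\delta^{-1}\omega(w)\omega(w').\tag{3}$$
Let $X_w$ be the block diagonal matrix whose two blocks are the matrix products defining $p_c(w)$ and $p_{c'}(w)$, divided by $\omega(w)$. Then $f(w)/\omega(w)$ is a fixed linear functional of $X_w\mathbf 1\in\mathbb R^{2n}$. The Euclidean operator norm of $X_w$ is at most $n\delta^{-1}\gamma^{-|w|}$.

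Let $\mathcal K$ be the closed convex hull of all vectors $\pm X_w\mathbf 1$, and let $V$ be its span. By (3), $X_w\mathcal K\subset\delta^{-1}\mathcal K$. John's theorem gives an inner product on $V$ in which every $X_w$ has norm at most $\sqrt{2n}/\delta$. Choose a basis of $V$ that is orthonormal for this inner product and orthogonal for the standard one. Order it by increasing standard length $l_1\le l_2\le\cdots$.

In this basis, the entries $x_{ij}$ of $X_w|_V$ satisfy
$$|x_{ij}|\le\sqrt{2n}/\delta,\qquad |x_{ij}|\,l_i\le n\delta^{-1}\gamma^{-|w|}\,l_j.$$
So $X_w|_V$ is a bounded strictly upper triangular matrix plus $O(\gamma^{-|w|})$, with constants depending only on $n$ and $\delta$. A product of $2n$ strictly upper triangular matrices on $V$ is zero.

Cut the beginning of a long word into $2n$ pieces of length $t$ and use (3). This gives $X_w\mathbf 1\in O(\gamma^{-t})\mathcal K$ whenever $|w|\ge2nt$. Hence there is $t_0=t_0(n,\delta,\gamma)$ such that $X_w\mathbf 1\in\frac12\mathcal K$ for $|w|\ge t_0$. The supremum $\Gamma=\sup_w|f(w)|/\omega(w)$ is the maximum of our linear functional on $\mathcal K$. It is therefore attained at a word shorter than $t_0$.

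If the lemma fails, there is a sequence of pairs with $\Gamma>0$ and $\Delta/\Gamma\to0$. The functions $f/\Gamma$ are bounded by $\gamma^{2|w|}$. Each has modulus at least $4^{-t_0}$ at some word shorter than $t_0$. So a subsequence converges pointwise to a nonzero function. This limit has Hankel rank at most $2n$ and vanishes for $|w|\le2n$, contradicting (F1). ∎

Choose $\rho>0$ so small that
$$P(a)=\rho\,\mathbf 1\mu^\top+(1-\rho)\tilde P(a)$$
with every $\tilde P(a)$ positive and stochastic. Define $\tilde p_c$ and $\tilde\Delta$ from $\tilde P$ and the same $\mu$. By (F2), $\tilde\Delta\lesssim\Delta$. Fix $\gamma>1$ with $\gamma^6(1-\rho)<1$, and let $c,c'$ satisfy the hypotheses of Lemma 1.

Implement each transition with an independent coin that redraws the state from $\mu$ with probability $\rho$. Adding the coins to the data can only increase relative entropy. Suppose $w$ is the word seen since the last redraw. Under any policy, the next observation is $o$ with conditional probability $\tilde p_c(w^+)/\tilde p_c(w)$, where $w^+=w(o,a)$ and $a$ is arbitrary.

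Put $\Lambda=\tilde p_{c'}/\tilde p_c$. Lemma 1 for $\tilde P$ and the bound $\Lambda(w)\ge\gamma^{-|w|}$ give
$$\left|\frac{\Lambda(w^+)}{\Lambda(w)}-1\right|\lesssim\gamma^{3|w|}\Delta(c,c').$$
The conditional relative entropy is at most the $\chi^2$ divergence, so it is $\lesssim\gamma^{6|w|}\Delta^2$. Also $\mathbb P[|w|\ge j]\le(1-\rho)^j$. By the chain rule, the two trajectory laws have relative entropy $\lesssim T\Delta(c,c')^2$, uniformly over policies.

Finally, take a pair attaining $\Phi(\epsilon)$. By (1), its distance is $\asymp\epsilon$. Apply $c\mapsto\frac14\mathbf 1+\frac12c$ to both members. This halves their distance, and by (F2) we still have $\Delta\lesssim\epsilon^\ell$. For small $\epsilon$, the new pair satisfies the hypotheses of Lemma 1. Take $\epsilon$ to be a small multiple of $T^{-1/(2\ell)}$, so that the relative entropy is at most $1/2$. Le Cam's two-point bound [15] gives $R_T\gtrsim\epsilon$. ∎

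### 4.2 Proof of Theorem 2

**The gap.** Consider the span of the row vectors $\mu^\top P(a_1)\cdots P(a_t)$ with $t\ge0$. It is generated by those with $t<n$. If it is the whole space, (F2) gives $\|c-c'\|\lesssim\Delta$, so $\ell=1$. This happens, for example, when $P(a)=\mathbf 1(\pi^a)^\top$ and the $\pi^a$ span $\mathbb R^n$.

Otherwise, all these row vectors annihilate some $v\neq0$. Then $p_{\mathbf 1/2+\epsilon v}(w)$ is a polynomial in $\epsilon$ with no linear term. Its even terms do not change under $\epsilon\mapsto-\epsilon$. Hence $\Delta(\frac12\mathbf 1+\epsilon v,\frac12\mathbf 1-\epsilon v)\lesssim\epsilon^3$, and $\ell\ge3$.

**The construction.** We build MDPs in which a column is easy to learn except for the sign of one coordinate $h$. The sign is visible only when $h$ and the other coordinates violate a chosen system of equations.

Let $G,H_0,\dots,H_s$ be $k\times k$ matrices with entries in $[-4,4]$. For $y\in\mathbb R^k$ put $Y=\operatorname{diag}(y)$. Assume that $GYH_0=0$ for all $y$, and define
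$$q(y)=y^\top H_0y,\qquad f_{r,j}(y)=y^\top(GY)^jH_ry\qquad(1\le r\le s,\ j\ge0).$$

Let $n\ge4k+11$. The states are:

- three states named $+$, $-$ and $\circ$;
- one block $\{\pm1\}^3$, with coordinate functions $\sigma_0,\tau_0,\psi$;
- $k$ blocks $\{\pm1\}^2$, with coordinate functions $\sigma_i,\tau_i$;
- $n-4k-11$ idle states.

Extend each coordinate function by zero to a vector in $\mathbb R^n$. Products of these vectors are entrywise. Put
$$v=e_+-e_-,\qquad u=\tfrac12(e_++e_-)-e_\circ,\qquad\chi=\sigma_0\tau_0,\qquad\zeta=\chi\psi.$$
Let $\Sigma,\Theta,\Omega$ be the $n\times k$ matrices with columns $\sigma_i$, $\tau_i$ and $\sigma_i\tau_i$ respectively, for $1\le i\le k$. Write $g^*=g^\top/(g^\top g)$ for a vector $g$, and put $\Sigma^*=\Sigma^\top/4$ and $\Omega^*=\Omega^\top/4$.

The transition matrices are $\frac1n(\mathbf 1\mathbf 1^\top+\frac12N)$, one for each of the following matrices $N$. There are $n$ *resets* $N=\mathbf 1\phi_i^\top$, where $\phi_i$ is the orthogonal projection of $e_i$ onto $\{\mathbf 1,v\}^\perp$. The others are
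$$\begin{aligned}
N_{\rm hold}&=vv^*+\chi\chi^*, & N_{\rm check}&=v(u^\top-\psi^*),\\
N_{\rm step}&=\Theta G\Sigma^*, & N_{\rm read}&=v(\sigma_0^*+\mathbf 1^\top\Sigma^*),\\
N_0&=\tau_0\zeta^*-\Theta H_0\Omega^*,\qquad & N_r&=\Theta H_r\Omega^*\quad(1\le r\le s).
\end{aligned}$$
Every $N$ has zero row sums and entries in $[-1,1]$. The resets sum to zero, and the other matrices have zero column sums. So the transition matrices are positive and stochastic, and $\mu$ is uniform.

For a column $c$, write $h=v^*c$, $\bar c=c-hv$ and $y=\Omega^*c$. Primes denote the same quantities for $c'$.

**Lemma 2.** *(a) This MDP has properties 1–3 of Section 3.2.*

*(b) For all $c,c'\in[0,1]^n$,*
$$\|\bar c-\bar c'\|+|h^2-h'^2|+|h-h'|\Big(|h^2-q(y)|+\max_r|f_{r,0}(y)|\Big)\lesssim\Delta(c,c').\tag{4}$$
*If $q\le0$ at every common real zero of the $f_{r,j}$, then the MDP is identifiable.*

*(c) Suppose $\|y\|\le\frac12$, $0\le\eta\le\frac14$ and $\eta^2=q(y)$. Then the columns*
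$$c^\pm=\tfrac12\mathbf 1+\Omega y+\eta(\chi+\zeta)\pm\eta v$$
*lie in $[0,1]^n$ and satisfy $\Delta(c^+,c^-)\lesssim\eta\max_r\max_{j\le2n}|f_{r,j}(y)|$. If $f_{r,j}(y)=0$ for all $r$ and all $j\le J$, then under any fixed action sequence they give the same law to every set of $J+2$ observations.*

*Proof.* (a) Property 1 follows from the bound on the entries of $N$.

The resets have stationary distributions $\mu+\phi_i/(2n)$. If these all give a set $B$ the same mass, its indicator lies in $\operatorname{span}(\mathbf 1,v)$. A nonconstant vector in this span takes three values, so $B$ is empty or contains every state. This is property 2.

The same distributions span $v^\perp$. Hence the marginals of the pair laws determine $C^\top g$ for every $g\perp v$. The pair law of the hold action then determines $(C^\top v)(C^\top v)^\top$, and so determines $C^\top v$ up to sign. Changing this sign exchanges rows $+$ and $-$. This is property 3.

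(b) Each $N$ equals $2n(P(a)-\mathbf 1\mu^\top)$ for some action $a$, so (F2) applies to it. The quantities $\mu^\top c$ and $\phi_i^\top c$ give $\|\bar c-\bar c'\|\lesssim\Delta$.

Put $\lambda_1=\chi^*c$ and $\lambda_2=\zeta^*c$. Like $y$, these depend only on $\bar c$. For every $c$,
$$u^\top Dv=h,\qquad\psi^*D\chi=\lambda_2,\qquad\sigma_0^*D\tau_0=\lambda_1,\qquad\Sigma^*D\Theta=Y.$$
Multiplying out gives
$$\begin{aligned}
c^\top N_{\rm hold}\,c&=2h^2+8\lambda_1^2,\\
c^\top N_{\rm check}DN_{\rm hold}\,c&=2h\,(h^2-\lambda_1\lambda_2),\\
c^\top N_{\rm read}DN_0\,c&=2h\,(\lambda_1\lambda_2-q(y)),\\
c^\top N_{\rm read}D(N_{\rm step}D)^jN_r\,c&=2h\,f_{r,j}(y).
\end{aligned}\tag{5}$$
The left sides are covered by (F2), since $c^\top=n\mu^\top D$ and $c=D\mathbf 1$. The first line gives $|h^2-h'^2|\lesssim\Delta$.

Let $F$ be $h^2-q(y)$ or $f_{r,0}(y)$. We now know that $|F-F'|\lesssim\Delta$. The remaining lines of (5) give $|hF-h'F'|\lesssim\Delta$. Hence $|h-h'|\,|F|\lesssim\Delta$, which proves (4).

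Suppose $\Delta(c,c')=0$ and $c\ne c'$. By (4), $\bar c=\bar c'$, $h'=-h\ne0$ and $q(y)=h^2>0$. By the last line of (5), every $f_{r,j}(y)$ is zero. This proves the criterion for identifiability.

(c) Write $c^\pm=\frac12\mathbf 1+b$, $h=\pm\eta$ and $Z=\operatorname{diag}(b)$. The hypotheses give $\|b\|\le\frac12$. Consider the following vectors and their images under $Z$.

| $g$ | $Zg$ |
|---|---|
| $\mathbf 1$ | $b$ |
| $g_{\rm h}=hv+\eta\chi$ | $\eta^2(e_++e_-+\chi^2+\psi)$ |
| $g_0=\eta\tau_0-\Theta H_0y$ | $\eta^2(\sigma_0+\sigma_0\psi)-\Sigma YH_0y$ |
| $g_{r,j}=\Theta(GY)^jH_ry$ | $\Sigma Y(GY)^jH_ry$ |

Every vector in the table depends on the sign of $h$ only through a multiple of $v$. So $\mathbf 1\mu^\top$ and the resets send it to a multiple of $\mathbf 1$ that does not depend on the sign.

Distinct products of coordinate functions on a block are orthogonal. The other matrices $N$ therefore send the vectors in the table to zero, except possibly in the following cases:
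$$\begin{gathered}
N_{\rm hold}b=N_{\rm hold}g_{\rm h}=g_{\rm h},\qquad N_0b=g_0,\qquad N_rb=g_{r,0},\qquad N_{\rm step}Zg_{r,j}=g_{r,j+1},\\
N_{\rm step}Zg_0=-\Theta GYH_0y=0,\qquad N_{\rm check}Zg_{\rm h}=(\eta^2-\eta^2)v=0,\\
N_{\rm read}Zg_0=(\eta^2-q(y))v=0,
\end{gathered}$$
and
$$N_{\rm read}Zg_{r,j}=f_{r,j}(y)\,v.\tag{6}$$

Substitute $D_o=\frac12I+(2o-1)Z$ and $P(a)=\mathbf 1\mu^\top+N/(2n)$ into $p_{c^\pm}(w)$. Expand, and evaluate each term from right to left. Until (6) is used, the vector after each transition factor is a vector from the left column times a scalar that does not depend on the sign of $h$. So a term that never uses (6) has the same value for $c^+$ and $c^-$.

A term that does use (6) equals $f_{r,j}(y)$ times a fixed polynomial in $(h,\eta,y)$. Its two values differ by $O(\eta|f_{r,j}(y)|)$. Such a term contains at least $j+2$ factors $Z$. This proves the bound on $\Delta$.

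For the last claim, replace $D_o$ by $I$ at the times outside the chosen set. Every term then has at most $J+2$ factors $Z$, so every term using (6) vanishes. ∎

**Every rational exponent.** Write a given rational number that is at least $3$ as $1+2\alpha/\beta$, with integers $\alpha\ge\beta\ge1$. Use variables $y_0,\dots,y_\alpha$, and set $G=0$ and $q=y_\beta^2$. Take the forms $f_{r,0}$ to be
$$y_\alpha^2\qquad\text{and}\qquad y_i^2-y_{i-1}y_{i+1}\quad(0<i<\alpha).$$

Given $c$, let $\rho\in(0,1]$ be an upper bound for $|h^2-q(y)|$ and all $|f_{r,0}(y)|$. Put $b_i=\max(|y_i|,\sqrt\rho)$. Then
$$b_0\le1,\qquad b_\alpha=\sqrt\rho,\qquad b_i^2\le b_{i-1}b_{i+1}+\rho\le2b_{i-1}b_{i+1}.$$
The sequence $2^{i^2/2}b_i$ is therefore log-convex, which gives $b_\beta\lesssim\rho^{\beta/(2\alpha)}$. Hence $h^2\le y_\beta^2+\rho\lesssim\rho^{\beta/\alpha}$. It follows that the bracket in (4) is $\gtrsim|h|^{2\alpha/\beta}$.

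Order a pair $c,c'$ so that $|h|\ge|h'|$, and thus $|h|\ge|h-h'|/2$. Then (4) gives $\|c-c'\|^{1+2\alpha/\beta}\lesssim\Delta(c,c')$. So the MDP is identifiable and $\ell\le1+2\alpha/\beta$.

Conversely, take $y_i=\epsilon^i/4$ and $\eta=\epsilon^\beta/4$ in Lemma 2(c). Then $\|c^+-c^-\|=\epsilon^\beta/2$ and $\Delta(c^+,c^-)\lesssim\epsilon^{\beta+2\alpha}$. So $\ell=1+2\alpha/\beta$. ∎

### 4.3 Proof of Theorem 3

**The equations.** Put $L=2K-2$. We apply Lemma 2 to a vector $y$ with coordinates
$$x_i,\ x_i',\ x_i''\ \ (1\le i\le K),\qquad z_1,\dots,z_L,\qquad d_0,\dots,d_L,\qquad\bar x.$$
Thus $k=7K-2$ and $4k+11=28K+3$. Write $z=z_1$. For a parameter $\theta\in[0,1]$, let $x_{K+1}$ stand for $\theta z$.

Let $G$ have a $1$ in the row of the head and the column of the tail of each of the following arrows, and zeros elsewhere:
$$z_j\to z_{j+1}\ \ (j<L),\qquad z_j\to d_j\ \ (1\le j\le L),\qquad z_{L-1}\to x_i'\to x_i''\to x_i\to x_i\ \ (i\le K).$$

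The vector $H_0y$ has entry $z/2-\bar x$ at $\bar x$ and is zero elsewhere. No arrow leaves $\bar x$, so $GYH_0=0$. The vector $H_1y$ has entry $x_i$ at each $x_i$, entry $-z$ at $z_1$ and at $d_0$, and is zero elsewhere. Finally, $H_2$ is the symmetric matrix of the form
$$(\bar x-x_1)^2+\sum_{j<L}(z_j-z_{j+1})^2+\sum_{i\le K}\big[(x_i'-x_{i+1})^2+(x_i''-x_{i+1})^2\big].$$

Call the resulting MDP $P_\theta$. The MDP of the theorem is $P_0$. It has $n+7$ actions. The entries of its matrices $N$ are multiples of $1/8$ or of $1/(2n)$, so its transition probabilities are multiples of $1/(16n^2)$.

Call $y$ *consistent* if $f_{2,0}(y)=0$. In that case $H_2y=0$, so all $f_{2,j}(y)$ vanish, and $q(y)=x_1(z/2-x_1)$. For consistent $y$, following the arrows gives these entries of $(GY)^jH_1y$:

- $-z^{j+1}$ at $z_{j+1}$ if $j<L$, and at $d_j$ if $j\le L$;
- $-z^L$ at $x_i'$ if $j=L-1$, and $-z^Lx_{i+1}$ at $x_i''$ if $j=L$;
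- at $x_i$, the value $x_i^{j+1}$ if $j\le L$, and $x_i^{j-L-1}(x_i^{2K}-z^Lx_{i+1}^2)$ if $j>L$.

All other entries are zero. Taking the inner product with $y$ gives
$$f_{1,j}=F_j-z^{j+1}d_j\qquad(j\le L),\tag{7}$$
$$f_{1,j}=\sum_{i\le K}x_i^{j-L}\big(x_i^{2K}-z^Lx_{i+1}^2\big)\qquad(j>L),\tag{8}$$
where
$$F_j=\sum_{i\le K}x_i^{j+2}-\mathbb 1[j<L]\,z^{j+2}-\mathbb 1[j=L-1]\,z^L\sum_{i\le K}x_{i+1}-\mathbb 1[j=L]\,z^L\sum_{i\le K}x_{i+1}^2.$$
The free coordinates $d_j$ absorb the low power sums in (7). All $K$ links of the chain are carried by (8).

**Identifiability of $P_0$.** Here $x_{K+1}=0$. Suppose all $f_{r,j}(y)$ vanish and $q(y)>0$. Then $y$ is consistent and $0<|x_1|<|z|/2$.

Let $\nu$ be a nonzero value of least modulus among the $x_i$, and let $\mathcal I=\{i\le K:x_i=\nu\}$. Group the terms of (8) by the value of $x_i$. Geometric sequences with distinct nonzero ratios are linearly independent, so the group with value $\nu$ vanishes by itself. Thus
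$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}x_{i+1}^2=\nu^2(\nu/z)^L.$$
Each $x_{i+1}^2$ is either zero or at least $\nu^2$. So the left side is either zero or at least $\nu^2/K$. The right side is positive and less than $2^{-L}\nu^2\le\nu^2/K$. This is a contradiction. By Lemma 2, $P_0$ is a two-candidate MDP.

**Parts (a) and (b).** For $0<\epsilon\le\frac14$, put
$$z=\tfrac14,\qquad x_i=z\,\epsilon^{K^{i-1}}\quad(1\le i\le K+1),\qquad\theta=\epsilon^{K^K}.$$
Complete $y$ so that it is consistent for $P_\theta$, and set $d_j=F_j/z^{j+1}$. Since $\sum_{i\le K+1}x_i\le z/3$, we have $|d_j|\le5z/3<\frac12$. Thus $\|y\|\le\frac12$. Every summand in (8) is zero, so all the polynomials $f_{r,j}$ of $P_\theta$ vanish at $y$.

Let $\eta=\sqrt{q(y)}=\frac14\sqrt{\epsilon(\frac12-\epsilon)}$. By Lemma 2(c), the columns $c^+$ and $c^-$ have identical observation laws in $P_\theta$, under every policy.

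The matrices $H_2$ for $\theta$ and for $0$ differ entrywise by at most $2\theta$. Corresponding rows of $P_\theta$ and $P_0$ are therefore within total variation $\theta/8$. Couple the two MDPs step by step, once for $c^+$ and once for $c^-$. This shows that in $P_0$, under any policy, the laws of $T$ steps satisfy
$$\operatorname{TV}(\mathbb P_{c^+},\mathbb P_{c^-})\le T\theta/4.\tag{9}$$

In particular, $\Delta(c^+,c^-)\lesssim\epsilon^{K^K}$, while $\|c^+-c^-\|=2\eta\asymp\epsilon^{1/2}$. Letting $\epsilon\to0$ proves (a).

For $\epsilon=\frac14$, the two confusion matrices are at distance $\frac18$. If $T\le4^{K^K}$, then (9) is at most $\frac14$. An estimate cannot be at distance less than $\frac1{16}$ from both matrices. So the two failure probabilities sum to at least $\frac34$, which proves (b).

**Part (c).** In $P_0$, take $z=\frac14$, $x_1=\frac1{16}$ and $x_i=0$ for $i>1$. Complete $y$ consistently with $d_j=F_j/z^{j+1}$. Then $\|y\|\le\frac12$, $\eta=\frac1{16}$, and $f_{r,j}(y)=0$ for $j\le L$. Lemma 2(c) applies with $J+2=2K$.

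**Eleven actions.** If $n\ge56K+6$, the number $n'$ of idle states is at least $n/2$. Let $W$ be the space of zero-sum vectors supported on them. Let $U$ act on $W$ as a cyclic shift of the idle states, and as zero on $W^\perp$. Let $\phi$ be the projection onto $W$ of one idle basis vector. Since $n-n'-1\le\dim W$, there is a linear map $U'$ into $W$ with kernel $\operatorname{span}(\mathbf 1,v)+W$. Scale it so that its entries lie in $[-1,1]$.

Replace the $n$ resets by the four matrices $\pm\mathbf 1\phi^\top$, $U$ and $U'$. The law $\mu$ is still uniform. The functionals $\mu^\top c$, $\phi^\top U^jc$ and $\phi^\top U^jU'c$, for $j<n'$, determine $\bar c$ and are covered by (F2). So Lemma 2(b) still holds.

For Lemma 2(c), add to the table the vectors of $W$ that do not depend on the sign of $h$. The new matrices annihilate $v$, so they produce only such vectors or sign-independent multiples of $\mathbf 1$. The matrix $Z$ and the seven retained matrices $N$ vanish on $W$. So Lemma 2(c) also holds, and the rest of the proof is unchanged. ∎

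### 4.4 Proof of Theorem 4

We use the following result of Basu and Mohammad-Nezhad [10, Theorem 1]. Let $X\subset\mathbb R^k$ be compact and semialgebraic. Let $f,g$ be continuous semialgebraic functions on $X$ with $f^{-1}(0)\subset g^{-1}(0)$. Suppose that $X$ and both graphs are described by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$. Then $|g|^M\le\kappa|f|$ on $X$ for some $\kappa$ and some $M\le(8d)^{2(k+7)}$.

Apply this with $X=[0,1]^{2n}$, $f=\Delta(c,c')$, $g=\|c-c'\|$ and $k=d=2n$. It gives $\ell\le(16n)^{4n+14}$.

For the second claim we use effective quantifier elimination [13, Theorem 14.16]. Consider a formula with one free variable and one block of $k$ quantified variables. If its polynomials have degree at most $d$ and integer coefficients of at most $\tau$ bits, it has a quantifier-free equivalent with integer coefficients of $\tau d^{O(k)}$ bits.

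The half-line $[\Phi(\frac1{16}),\infty)$ is the set of $x$ satisfying
$$\exists\,c,c'\in[0,1]^n:\quad\|c-c'\|\ge\tfrac1{16}\ \text{ and }\ \Delta(c,c')\le x.$$
Here $k=d=2n$. By Cramer's rule, $\mu$ has polynomial bit length, so $\tau$ is polynomial in $n$ after clearing denominators. The endpoint $\Phi(\frac1{16})$ is therefore a positive root of a nonzero integer polynomial with coefficients of $n^{O(n)}$ bits. Cauchy's root bound gives $\Phi(\frac1{16})\ge\exp(-n^{O(n)})$.

The estimator of Section 4.1 has error below $\frac1{16}$ whenever $2\xi<\Phi(\frac1{16})$. By (2) and Markov's inequality, this has probability at least $\frac34$ for some $T=\exp(n^{O(n)})$. ∎

## 5 Examples

Taking $\alpha=7$ and $\beta=6$ in Section 4.2 gives an MDP with $43$ states whose minimax risk is of order exactly $T^{-3/20}$.

Taking $K=4$ in Theorem 3 gives an MDP with $115$ states and $122$ actions. Every confusion matrix is identifiable, and the pair laws leave at most two candidates. Even so, any method that guarantees error below $1/16$ with probability $3/4$ needs more than $4^{256}>10^{154}$ steps.

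We proved identifiability directly because the subset condition does not imply it, even among symmetric matrices. Let $n=3$ and $P(a)=\mathbf 1(\pi^a)^\top$, with the two stationary distributions $(\frac13,\frac13,\frac13)$ and $(\frac14,\frac14,\frac12)$. These give different masses to every nonempty proper subset. With $v=(1,-1,0)^\top$, every matrix $C=\frac13\mathbf 1\mathbf 1^\top+\epsilon vv^\top$ with $|\epsilon|\le\frac13$ is symmetric and produces independent uniform observations. So Theorem 3 of [1] needs an additional hypothesis.

## 6 Conclusion and Future Work

For positive transition matrices, the higher-order extension proposed in [1] is rate-optimal at order $2n$, and no order $o(n)$ suffices in general. Its minimax rate is either $T^{-1/2}$ or a rational power no faster than $T^{-1/6}$, and all such powers occur. Choosing between the two second-order candidates can cost $\exp(n^{\Theta(n)})$ steps, whatever the policy or estimator.

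Three questions remain. The constant in $n^{\Theta(n)}$ is not determined. Our slow examples use at least eleven actions, and we do not know whether a single action allows the same behavior. Finally, our hard confusion matrices have rank two, and it would be useful to classify the rates when $C$ is known to be symmetric or diagonally dominant.

## References

[1] A. Afsharrad and S. Lall. Markov decision processes with noisy state observation. arXiv:2312.08536, 2023.

[2] J. Zhang, S. Amin, J. Zhang and P. Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.

[3] K. Abraham, E. Gassiat and Z. Naulet. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.

[4] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2018.

[5] T. Pham, D. Le, A. Rinaldo and N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.

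[6] C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. arXiv:2006.12484, 2020.

[7] V. Sharan, S. Kakade, P. Liang and G. Valiant. Learning overcomplete HMMs. arXiv:1711.02309, 2017.

[8] Q. An, Y. Kevrekidis, F. Lu and M. Maggioni. Unsupervised learning of observation functions in state-space models by nonparametric moment methods. arXiv:2207.05242, 2022.

[9] A. Balanov, T. Bendory and D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.

[10] S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034, 2022.

[11] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik* 20, 1973.

[12] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

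[13] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition. Springer, 2006.

[14] J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications* 368, 2003.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
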